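\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[marginratio=1:1,height=600pt,width=460pt,tmargin=100pt]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\tL}{\tilde{L}}
\newcommand{\tSig}{\tilde{\Sigma}}
\newcommand{\tS}{\tilde{S}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Spectral Graph Convolutions Express Gaussian Flows\\ Beyond the Chebyshev Rate}
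\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow models for graph data use graph convolutions to express a velocity field, and the order of these convolutions determines the cost of the model. Consider a Gaussian field with condition number $\kappa$ whose covariance and precision matrices are within relative error $\delta$ of graph filters of order $n_0$. Xu, Cheng and Xie approximated its Fokker-Planck velocity by filters of order $nn_0$, with error $2\delta\sqrt\kappa$ plus a term that decays exponentially in $n$ on the scale $\sqrt\kappa$. Chebyshev and extended Krylov approximation lower this scale to $\kappa^{1/4}$. We prove that, under the same assumption and with the same first term, spectral filters achieve the scale $1+\sqrt{\delta\kappa}$. For $\delta\le1/\kappa$ the required order is therefore logarithmic in $\kappa$, rather than polynomial. The result holds on every graph and at all times, and it also covers the optimal transport flow. A lower bound shows that the resulting scale $\min\{1+\sqrt{\delta\kappa},\kappa^{1/4}\}$ is optimal whenever it exceeds an absolute constant. For spatial filters we determine the exact worst-case rate, and show that the scale $\kappa^{1/4}$ cannot be improved even when $\delta=0$ and nonlinear layers are allowed.
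\end{abstract}

\section{Introduction}

Generative modeling of signals on a graph is needed in applications such as power grids and traffic networks. A normalizing flow does this by moving the data to a normal distribution along a velocity field and then reversing the motion. On a large graph the velocity has to be computed by graph neural network (GNN) layers, either spectral ones \cite{chebnet}, which apply a polynomial of the graph Laplacian $\tL$, or spatial ones \cite{l3net}, which apply general local filters. One would like to know how large the order of these filters must be, especially for ill-conditioned data.

Xu, Cheng and Xie \cite{xcx} studied this question for their invertible GNN model. They took Gaussian data $\calN(0,\Sigma)$ with condition number $\kappa$, and assumed that $\Sigma$ and $\Sigma^{-1}$ are both within relative error $\delta$ of filters of order $n_0$. Their main approximation theorems construct filters of order about $nn_0$ that express the velocity of the Fokker-Planck flow, at every time, with error at most
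\begin{equation}\label{eq:old}
2\delta\sqrt\kappa+\kappa\exp\Big\{-\frac{n}{\sqrt\kappa+1}\Big\}.
\end{equation}
We call the first term the \emph{floor}. If the second term decays like $e^{-n/\xi}$, we call $\xi$ the \emph{decay length}. Standard tools of numerical linear algebra reduce the decay length from $\sqrt\kappa$ to order $\kappa^{1/4}$, see Section \ref{sec:related}. To our knowledge this is the best bound that follows from existing results. All of these constructions form polynomials in the two given filters, and all of them pay a power of $\kappa$.

In this work, we show that spectral convolutions can do much better. Under the assumption of \cite{xcx}, there are filters of order $nn_0$ with error at most
\begin{equation}\label{eq:new}
2\delta\sqrt\kappa+Cn_0^2\kappa\exp\Big\{-\frac{cn}{\sqrt{\delta\kappa}+1}\Big\},
\end{equation}
where $c,C>0$ are absolute constants. Since $\sqrt{\delta\kappa}=(\delta\sqrt\kappa)^{1/2}\kappa^{1/4}$, the decay length is $o(\kappa^{1/4})$ whenever $\kappa\to\infty$ and the floor tends to zero. For $\delta\le1/\kappa$ it is bounded. The gain comes from using all polynomials of $\tL$. If two polynomials of one variable are nearly reciprocal on the spectrum of $\tL$, then neither can take negative values close to that spectrum in the complex plane, and so the poles of the velocity are far away. Table \ref{tab:rates} lists the rates. Our contributions are as follows.

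$\bullet$ We prove \eqref{eq:new} with no condition on the graph or its spectrum (Theorem \ref{thm:spectral}). The same theorem covers the optimal transport flow, for which \cite{xcx} needed a separate assumption on $\Sigma^{\pm1/2}$.

$\bullet$ We show that the decay length in Theorem \ref{thm:spectral} is optimal up to an absolute factor whenever $\delta\kappa\ge4$ and $\kappa\ge16$ (Proposition \ref{prop:spectral-lower}). In all other cases it is bounded by an absolute constant.

$\bullet$ We show that the extended Krylov rate is the exact worst-case rate under the spatial assumption, among all local maps, linear or not (Theorem \ref{thm:spatial} and Proposition \ref{prop:spatial-lower}). Thus the two assumptions, which give identical bounds in \cite{xcx}, lead to exponentially different dependence on $\kappa$.

\begin{table}[t]
\centering
\caption{Decay length for the Fokker-Planck flow, up to absolute factors. The spectral lower bound is proved for $\delta\kappa\ge4$ and $\kappa\ge16$.}
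\label{tab:rates}
\vspace{4pt}
\begin{tabular}{lcc}
\toprule
 & Spectral assumption & Spatial assumption\\
\midrule
Xu, Cheng and Xie \cite{xcx} & $\kappa^{1/2}$ & $\kappa^{1/2}$\\
Chebyshev or extended Krylov \cite{dms,dk,br,ks} & $\kappa^{1/4}$ & $\kappa^{1/4}$\\
This work, upper bound & $\min\{1+\sqrt{\delta\kappa},\ \kappa^{1/4}\}$ & $\kappa^{1/4}$\\
This work, lower bound & $\min\{\sqrt{\delta\kappa},\ \kappa^{1/4}\}$ & $\kappa^{1/4}-1$\\
\bottomrule
\end{tabular}
\end{table}

\vspace{5pt}
\noindent{\it Notation.} For matrices, $\|\cdot\|$ is the operator norm. The real polynomials of degree at most $m$ form the space $\calP_m$, and $\Ch_j$ is the Chebyshev polynomial of degree $j$. We write $\|f\|_E=\sup_{x\in E}|f(x)|$ and $\log^+=\max\{\log,0\}$. A matrix indexed by the nodes is \emph{$v$-local} if its $(i,j)$ entry vanishes whenever the graph distance between $i$ and $j$ exceeds $v$. The letters $c,C$ denote positive absolute constants, and $C$ may change from line to line.

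\section{Background}

\subsection{Related works}\label{sec:related}

\noindent{\it Flow and diffusion models on graphs.}
Our setting, our two assumptions, and the idea of using the precision matrix for short times and the covariance for long times come from \cite[Section 5]{xcx}. The results we improve are Theorems 5.4 and 5.6 there. Gottwald et al.\ \cite{gottwald} proved exponential decay of the mixed derivatives of the log-density along the diffusion of a strongly log-concave Markov random field, with a decay length of order $\kappa$. Their data need not be Gaussian, and locality is assumed only on the precision side. Another way to reduce the effect of ill-conditioning is to change the forward process, as in \cite{gad}. Here the flows are kept fixed.

\vspace{5pt}
\noindent{\it Approximation of matrix functions.}
Chebyshev polynomials invert a positive definite matrix of condition number $k$ with decay length of order $\sqrt k$. This underlies the decay bounds for inverses of banded matrices \cite{dms}, which extend to Stieltjes functions by integrating over resolvents \cite{bs}. After the time splitting of \cite{xcx} one has $k\le\sqrt\kappa$, which gives $\kappa^{1/4}$. The extended Krylov method of Druskin and Knizhnerman \cite{dk} uses powers of a matrix and of its inverse together. It also has decay length of order $\kappa^{1/4}$, with a better constant \cite{br,ks}. Our Theorem \ref{thm:spatial} adapts these known rates to an inexact inverse, and the new part of the spatial result is the lower bound. Faster convergence is known when one has information on the distribution of the eigenvalues \cite{bg}, or on the Green function of a set containing them \cite{cemmu}. We assume no such information.

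\vspace{5pt}
\noindent{\it Interpolation and function theory.}
We measure the distance from a finite spectrum by the Lebesgue function of polynomial interpolation. Its unimodality between nodes is classical \cite{lr}. After rescaling, we treat polynomials as functions of exponential type, in the spirit of Bernstein's theory; see \cite{tao} for a recent local version of that theory applied to Lebesgue constants. We also use Landau's estimate for logarithmic derivatives \cite[Section 3.9]{titchmarsh} and the averaging behind Cartan's identity \cite[Chapter 1]{hayman}.

\subsection{Flows of Gaussian fields on a graph}

Let the graph have $N$ nodes with one scalar feature each, and let $\tL$ be its symmetric, possibly normalized, Laplacian. The data follow $\calN(0,\Sigma)$, with precision matrix $S=\Sigma^{-1}$ and condition number $\kappa>1$. We consider two linear flows $\dot x=T_tx$ that carry this law to $\calN(0,I)$. By \cite[Lemmas 5.1 and 5.2]{xcx}, the Fokker-Planck flow of the Ornstein-Uhlenbeck process and the Benamou-Brenier (optimal transport) flow are given by
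\begin{align}
T_t^{\rm FK}&=(sI+(1-s)\Sigma)^{-1}-I, && s=1-e^{-2t},\quad t\ge0,\label{eq:FK}\\
T_t^{\rm BB}&=(tI+(1-t)\Sigma^{1/2})^{-1}(I-\Sigma^{1/2}), && 0\le t\le1.\label{eq:BB}
\end{align}
As in \cite{xcx}, the data are scaled so that $\spec(\Sigma)\subset[1/\sqrt\kappa,\sqrt\kappa]$, and we are given real symmetric matrices $\tSig$ and $\tS$ with

\vspace{5pt}
(C1) $\spec(\tSig)\cup\spec(\tS)\subset[1/\sqrt\kappa,\sqrt\kappa]$,

(C2) $\|\tSig-\Sigma\|\le\delta\sqrt\kappa$ and $\|\tS-S\|\le\delta\sqrt\kappa$.

\begin{assumption}[Spectral filters]\label{as:spectral}
(C1) and (C2) hold with $\tSig=p(\tL)$ and $\tS=q(\tL)$, where $p,q\in\calP_{n_0}$ and $n_0\ge1$.
\end{assumption}

\begin{assumption}[Spatial filters]\label{as:spatial}
(C1) and (C2) hold with $v$-local matrices $\tSig$ and $\tS$, where $v\ge1$.
\end{assumption}

These are Assumptions 2 and 3 of \cite{xcx}. The matrix $\Sigma$ need not commute with $\tL$. Throughout the paper we abbreviate
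\[
a:=\sqrt\kappa,\qquad \beta:=\delta\sqrt\kappa,\qquad
\gamma:=\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}\le\exp\{-2\kappa^{-1/4}\}.
\]

\section{Theory: Polynomial approximation of resolvents}\label{sec:scalar}

This section reduces both flows to one family of rational functions, and then states the scalar approximation result behind our main theorem. The proofs for this section and the next are collected in Appendix \ref{sec:proofs}.

\subsection{A common representation of the flows}

For $s\in[0,1]$ and $x>0$, let
\[
u_s(x):=\frac{1-x}{s+(1-s)x}.
\]

\begin{definition}[Admissible function]
A function $F$ on $(0,\infty)$ is \emph{admissible} if $F=\int u_s\,d\nu(s)$ for a positive measure $\nu$ on $[0,1]$ with $\nu([0,1])\le1$ and $\int\max\{s,1-s\}^{-2}d\nu(s)\le2$.
\end{definition}

Both conditions hold if $\nu$ has mass at most $1/2$.

\begin{lemma}[Velocities are admissible]\label{lem:admissible}
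Each of the matrices $T_t^{\rm FK}$, $t\ge0$, and $T_t^{\rm BB}$, $0\le t\le1$, equals $F(\Sigma)$ for an admissible $F$.
\end{lemma}

Since $T_0^{\rm BB}=\Sigma^{-1/2}-I$ and $T_1^{\rm BB}=I-\Sigma^{1/2}$, results on admissible functions also apply to the normalizing map $\Sigma^{-1/2}$ and the generating map $\Sigma^{1/2}$. The next lemma accounts for the floor. Part (i) extends the time splitting of \cite{xcx} to admissible functions, and part (ii) is the standard Chebyshev bound.

\begin{lemma}[Reduction to the given filters]\label{lem:reduce}
Suppose (C1) and (C2) hold.

(i) Let $\calV$ be a linear space of matrices. If $u_s(\tSig)$ and $u_s(\tS)$ are within distance $\epsilon$ of $\calV$ for all $s\in[1/2,1]$, then $\dist(F(\Sigma),\calV)\le2\beta+\epsilon$ for every admissible $F$.

(ii) For $s\in[1/2,1]$ and $n\ge1$, there is $h\in\calP_n$ with $\|u_s-h\|_{[1/a,a]}\le2(a-1)\gamma^n$.
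\end{lemma}

\subsection{Nearly reciprocal polynomials}

For $1/2\le s<1$, the function $u_s$ has its pole at $-w$, where $w=s/(1-s)\ge1$. Under Assumption \ref{as:spectral}, we therefore have to approximate $1/(p+w)$ on the finite set $\spec(\tL)$. The rate depends on how far the complex roots of $p+w$ are from this set. To measure this, take real nodes $X=\{x_0<\dots<x_m\}$ with Lagrange basis polynomials $\ell_0,\dots,\ell_m$, and define the Lebesgue function
\[
\Lambda(z):=\sum_{j=0}^m|\ell_j(z)|,\qquad z\in\bbC.
\]
By interpolation, $\Lambda\ge1$ and
\begin{equation}\label{eq:interp}
|f(z)|\le\Lambda(z)\|f\|_X\quad\text{for every complex polynomial $f$ of degree at most $m$.}
\end{equation}
The following lemma is the core of the paper.

\begin{lemma}[Positivity near the nodes]\label{lem:key}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $d\ge1$, $A\ge1$, $H\ge3$, and let $X$ consist of $m+1$ real nodes, where $m\ge d\log(2A)$. Suppose that $P,Q\in\calP_d$ satisfy
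\begin{equation}\label{eq:PQ}
0<P,Q\le A,\qquad 0\le PQ-1\le\frac HA\max\{P,Q\}\qquad\text{on }X.
\end{equation}
Then every $z_0\in\bbC$ with $\re P(z_0)\le0$ satisfies
\[
\Lambda(z_0)\ge\frac14\exp\Big\{\frac{c_0m}{d\sqrt H}\Big\}.
\]
\end{lemma}

The exponent does not involve $A$, although $P$ may range from $1/A$ to $A$ on the nodes. The reason is that the zeros of $P$ are among those of $PQ$, which ranges only from $1$ to $1+H$. This limits the number of zeros of $P$ near the nodes, and hence the speed at which the argument of $P$ can turn. Where $P$ and $Q$ are both far below $A$, condition \eqref{eq:PQ} makes $PQ$ very close to $1$, so the zeros are sparser still. This second effect is what keeps logarithmic factors out of the exponent.

\begin{proposition}[Resolvent approximation]\label{prop:resolvent}
Let $E\subset\R$ be finite, $d\ge1$, $a\ge1$ and $0\le\beta\le1/2$. Suppose that $p,q\in\calP_d$ satisfy
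\begin{equation}\label{eq:pq}
0<p,q\le a,\qquad |pq-1|\le\beta(p+q)+\beta^2\qquad\text{on }E.
\end{equation}
Then for every $w\ge1$ and every integer $m\ge d\log(4a)$, there is $h\in\calP_{m-1}$ with
\[
\Big\|\frac1{p+w}-h\Big\|_E\le\frac{128d^2}{w}\exp\Big\{-\frac{c_0m}{d\sqrt{3+8\beta a}}\Big\}.
\]
\end{proposition}

Neither the size of $E$ nor the spacing of its points enters the bound, and nothing is assumed about $p$ and $q$ between the points.

\section{Theory: Expressing the flows by graph convolutions}\label{sec:graph}

\subsection{Approximation by spectral graph convolution}

Assumption \ref{as:spectral} implies \eqref{eq:pq} on $E=\spec(\tL)$, with $\beta a=\delta\kappa$. This leads to our main result.

\begin{theorem}[Spectral convolution]\label{thm:spectral}
There are absolute constants $c,C>0$ such that the following holds under Assumption \ref{as:spectral}. For every admissible $F$ and every $n\ge1$, there is a polynomial $h$ of degree at most $nn_0$ with
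\begin{equation}\label{eq:main}
\|F(\Sigma)-h(\tL)\|\le2\delta\sqrt\kappa+
\min\Big\{Cn_0^2\kappa\exp\Big\{-\frac{cn}{1+\sqrt{\delta\kappa}}\Big\},\ 2(\sqrt\kappa-1)\gamma^n\Big\}.
\end{equation}
In particular, this bound holds for $T_t^{\rm FK}$ at all $t\ge0$ and for $T_t^{\rm BB}$ at all $t\in[0,1]$.
\end{theorem}

For $0<\epsilon\le1/2$, the error $2\delta\sqrt\kappa+\epsilon$ is thus reached at degree
\[
O\Big(n_0\,(1+\sqrt{\delta\kappa})\,\log\frac{n_0\kappa}{\epsilon}\Big),
\]
while \eqref{eq:old} gives $O(n_0\sqrt\kappa\log(\kappa/\epsilon))$ and Chebyshev approximation gives $O(n_0\kappa^{1/4}\log(\kappa/\epsilon))$. The dependence on $\kappa$ is logarithmic when $\delta\le1/\kappa$. This condition says that the error in (C2) is at most the smallest eigenvalue of $\Sigma$, so that the given filters resolve every scale of the data.

The term $\sqrt{\delta\kappa}$ cannot be removed.

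\begin{proposition}[Optimality of the decay length]\label{prop:spectral-lower}
Let $n_0\ge2$, $n\ge1$ and $\Gamma:=\min\{\delta\kappa,\sqrt\kappa\}\ge4$. There are a connected weighted graph, a covariance $\Sigma$ of condition number $\kappa$ satisfying Assumption \ref{as:spectral}, and a time $t\ge\log\sqrt2$, such that
\[
\|T_t^{\rm FK}-h(\tL)\|\ge\frac1{13}\exp\Big\{-\frac{12n}{\sqrt\Gamma}\Big\}\qquad\text{for all }h\in\calP_{nn_0}.
\]
\end{proposition}

\begin{remark}[Counting the degree]
Theorem 5.4 of \cite{xcx} gives the degrees of its filters as $n_0+n+1$ and $n_0+n$. Those filters are compositions of polynomials, so their degrees are bounded by $(n+1)n_0$ and $nn_0$, and we compare with the theorem in this corrected form. The additive count cannot be rescued by another construction. Indeed, take $\delta=4/\kappa$ with $\kappa$ large and let $n_0\to\infty$. The additive count would give error $8/\sqrt\kappa+o(1)$ at degree $2n_0$, whereas Proposition \ref{prop:spectral-lower} gives error at least $e^{-12}/13$.
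\end{remark}

\begin{remark}[Assumption on the square roots]
For $T_t^{\rm BB}$, \cite{xcx} imposes (C1) and (C2) on $\Sigma^{\pm1/2}$, with $\kappa'=\sqrt\kappa$ in place of $\kappa$, and obtains the floor $4\delta\sqrt{\kappa'}$ and the decay length $1+\sqrt{\kappa'}$. Theorem \ref{thm:spectral} improves this version too. We have $T_t^{\rm BB}=u_t(\Sigma^{1/2})$, and $u_t/2$ is admissible. Applying the theorem to $\Sigma^{1/2}$ gives the same floor with decay length $O(1+\sqrt{\delta\kappa'})$.
\end{remark}

\subsection{Approximation by spatial graph convolution}

Under Assumption \ref{as:spatial}, the two filters need not be functions of a common matrix. The Chebyshev and extended Krylov rates remain available, in the following form.

\begin{theorem}[Spatial convolution]\label{thm:spatial}
Under Assumption \ref{as:spatial}, for every $n\ge1$ there are at most $3n$ matrices $B_k$, each $(nv)$-local, such that every admissible $F$ has real coefficients $c_k$ with
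\[
\Big\|F(\Sigma)-\sum_kc_kB_k\Big\|\le
\min\big\{2\delta\sqrt\kappa+2(\sqrt\kappa-1)\gamma^{n},\ \ 5\delta\sqrt\kappa+2(\sqrt\kappa-1)\gamma^{2n}\big\}.
\]
\end{theorem}

The matrices $B_k$ do not depend on $F$, so one set of basis filters serves both flows at all times.

\subsection{Comparison of the spectral and spatial assumptions}

One may ask whether a small $\delta$ also removes the power of $\kappa$ under Assumption \ref{as:spatial}. The following example shows that it does not.

\begin{example}\label{ex:ladder}
Let $M\ge4$ be even. Start from the nodes $(i,1),(i,2)$, $i\in\mathbb Z/M\mathbb Z$. Connect two of them by a new path of $v$ edges whenever their first coordinates are equal or adjacent. Let $U$ be the cyclic shift on $\R^M$, $b=a+1/a-2$, and $D=\frac12\sqrt b\,(I-U)$. On the original $2M$ nodes, set
\[
\Sigma=\begin{bmatrix}I&D^T\\ D&I+DD^T\end{bmatrix},\qquad\text{so that}\qquad
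S=\begin{bmatrix}I+D^TD&-D^T\\ -D&I\end{bmatrix}.
\]
The interior nodes of the paths carry independent standard normal variables. Both $\Sigma$ and $S$ are $v$-local. At Fourier frequency $\theta$, the $2\times2$ block of $\Sigma$ has determinant $1$ and trace $2+b\sin^2(\theta/2)$. Hence the extreme eigenvalues of $\Sigma$ are $a$ and $1/a$, and Assumption \ref{as:spatial} holds with $\delta=0$.
\end{example}

\begin{proposition}[Optimality of the spatial rate]\label{prop:spatial-lower}
Let $\kappa>1$, $v,n\ge1$ and $t=\log\sqrt2$, and take $M$ large enough in Example \ref{ex:ladder}. Let $\Phi:\R^N\to\R^N$ be any map whose output at each node depends only on the inputs within distance $nv$ of that node. Then
\[
\sup_{\|x\|_2\le1}\|T_t^{\rm FK}x-\Phi(x)\|_2\ge\tfrac14\gamma^{2n+2}.
\]
\end{proposition}

For $\delta=0$, the worst-case error at radius $nv$ therefore lies between $\gamma^{2n+2}/4$ and $2\sqrt\kappa\,\gamma^{2n}$, and its geometric rate is exactly $\gamma^2$. To reach error $1/10$ for large $\kappa$, a GNN of any width and depth may need a receptive radius of order $v\kappa^{1/4}$ under Assumption \ref{as:spatial}. Under Assumption \ref{as:spectral} with $\delta\le1/\kappa$, one linear layer of radius $O(n_0\log(n_0\kappa))$ is enough.

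\section{Discussion}

We have determined how fast graph convolutions can converge to the flow velocities of a Gaussian field whose covariance and precision are both close to graph filters. For spatial filters the rate is set by the condition number. For spectral filters it is set by the product $\delta\kappa$, so ill-conditioning costs only a logarithm once the given filters are accurate enough.

Several questions remain. Theorem \ref{thm:spectral} is a statement about scaling: the constant $c$ produced by our proof is very small, and a practical value would require a finer argument. We also do not know whether the prefactor $n_0^2\kappa$ can be reduced to $\sqrt\kappa$, and at fixed accuracy our upper and lower bounds on the degree differ by a factor $\log(n_0\kappa)$. Finally, the proof relies on the zeros of scalar polynomials in one variable. It would be interesting to know what holds for filters built from several commuting matrices, as on product graphs.

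\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs}\label{sec:proofs}

We use three classical facts of approximation theory \cite{achieser,rivlin}.

\vspace{5pt}
(F1) For $y_0>0$, $k>1$ and $n\ge1$, there is $g\in\calP_{n-1}$ with $|1-yg(y)|\le2\big(\frac{\sqrt k-1}{\sqrt k+1}\big)^n$ for all $y\in[y_0,ky_0]$.

(F2) Let $f$ be real and continuous on a set $E\subset\R$ which is a compact interval or a finite set of at least $m+1$ points. There is a subset $X=\{x_0,\dots,x_m\}\subset E$ on which the uniform distance from $f$ to $\calP_{m-1}$ is the same as on $E$. This distance equals $|\sum_jf(x_j)/\omega'(x_j)|$, where $\omega$ is the multiple of $\prod_j(z-x_j)$ with positive leading coefficient and $\sum_j1/|\omega'(x_j)|=1$.

(F3) For $\chi=\cosh\theta$ with $\theta>0$, the uniform distance on $[-1,1]$ from $y\mapsto1/(\chi+y)$ to $\calP_k$ is $e^{-k\theta}/(\chi^2-1)$.
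\vspace{5pt}

For any set of nodes, with $\omega$ normalized as in (F2),
\begin{equation}\label{eq:Lambda-omega}
\Lambda(z)=|\omega(z)|\,\sigma(z),\qquad
\sigma(z):=\sum_j\frac1{|\omega'(x_j)|\,|z-x_j|}\le\frac1{\dist(z,X)},\qquad z\notin X.
\end{equation}

\subsection{Proofs in Section \ref{sec:scalar}}

\begin{proof}[Proof of Lemma \ref{lem:admissible}]
We have $T_t^{\rm FK}=(1-s)u_s(\Sigma)$. The point mass of weight $1-s$ at $s$ meets both conditions, because $(1-s)/\max\{s,1-s\}^2\le2$.

For $T_t^{\rm BB}$, recall that $\frac2\pi\int_0^\infty\frac{y^2\,dy}{(k^2+y^2)(x+y^2)}=\frac1{k+\sqrt x}$ for $k\ge0$ and $x>0$. Using this with $k=t/(1-t)$ if $t<1$, and with $k=1$ if $t=1$, gives
\[
\frac{1-\sqrt x}{t+(1-t)\sqrt x}
=\frac2\pi\int_0^\infty\frac{y^2}{t^2+(1-t)^2y^2}\Big(\frac1{x+y^2}-\frac1{1+y^2}\Big)dy.
\]
The expression in parentheses equals $u_s(x)/(1+y^2)^2$ with $s=y^2/(1+y^2)$. So the left side is $\int u_s(x)\,d\nu(s)$ for a finite positive measure $\nu$. Dividing by $1-x$ and letting $x\to1$ shows that $\nu$ has mass $1/2$.
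\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
(i) The identity
\[
u_s(\Sigma)-u_s(\tSig)=(sI+(1-s)\Sigma)^{-1}(\tSig-\Sigma)(sI+(1-s)\tSig)^{-1}
\]
gives $\|u_s(\Sigma)-u_s(\tSig)\|\le\beta/s^2$ for $s\ge1/2$. For $s<1/2$ we have $u_s(\Sigma)=-u_{1-s}(S)$, and likewise $\|u_{1-s}(S)-u_{1-s}(\tS)\|\le\beta/(1-s)^2$. Hence $\dist(u_s(\Sigma),\calV)\le\beta\max\{s,1-s\}^{-2}+\epsilon$ for all $s\in[0,1]$. The distance to $\calV$ is a seminorm, so we may integrate this bound against $\nu$.

(ii) The number $s+(1-s)x$ is at least $\min\{1,x\}$. Therefore
\begin{equation}\label{eq:us-bound}
\|u_s\|_{[1/a,a]}\le a-1\qquad\text{for all }s\in[0,1].
\end{equation}
For $s\ge1/2$, the values $s+(1-s)x$, $x\in[1/a,a]$, lie in an interval $[y_0,ay_0]$. Take $g$ from (F1) with $k=a$ and set $h(x)=(1-x)g(s+(1-s)x)$. Then $|u_s-h|\le2\gamma^n|u_s|$ on $[1/a,a]$.
\end{proof}

Two auxiliary lemmas prepare the proof of Lemma \ref{lem:key}. The first shows that one value of $\Lambda$ controls its growth in the whole plane.

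\begin{lemma}\label{lem:lebesgue}
For any real nodes and any $x\in\R$, the following hold.

(i) $\Lambda(x+iy)$ is a nondecreasing function of $|y|$.

(ii) There is a closed interval, containing $x$ and a node, on which $\Lambda\le\Lambda(x)$.

(iii) For $y>0$ and $z\in\bbC$, $\ \log\Lambda(z)\le4\big(1+|z-x|/y\big)\log\big(4\Lambda(x+iy)\big)$.
\end{lemma}

\begin{proof}
(i) Each $\ell_j$ has only real zeros.

(ii) This is clear if $x$ is a node. On each of the two half-lines outside $(x_0,x_m)$, every $|\ell_j|$ is nondecreasing in the distance from the nodes, which settles that case. On a gap $[x_k,x_{k+1}]$, the function $\Lambda$ agrees with a polynomial $f=\sum_j\pm\ell_j\in\calP_m$. Its values at the nodes are $1$ at $x_k$ and $x_{k+1}$, and they alternate in sign moving away from this gap. So $f$ has a zero in each of the other $m-1$ gaps, and thus all its zeros are real. It follows that $\log f$ is concave on $[x_k,x_{k+1}]$. Therefore $\Lambda\le\Lambda(x)$ on $[x_k,x]$ or on $[x,x_{k+1}]$.

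(iii) After a real affine change of variable we may take $x=0$ and $y=1$. If $\im z\ge1/2$, then $|z-i|\le|z|$, and for real $t$ we get $|i-t|/|z-t|\le1+2|z-i|\le4|z|$. Thus $\sigma(z)\le4|z|\sigma(i)$. By \eqref{eq:Lambda-omega}, the harmonic function
\[
\psi(z):=\log\big(4\sigma(i)\,|z\,\omega(z)|\big)
\]
satisfies $\psi\ge\log\Lambda\ge0$ on $\{\im z\ge1/2\}$, and $\psi(i)=\log(4\Lambda(i))$. Harnack's inequality for this half-plane gives
\[
\psi(z)\le\frac{(|z|+|z-i|)^2}{2\im z-1}\,\psi(i)\le\frac{4|z|^2}{2\im z-1}\,\psi(i),\qquad\im z>\tfrac12.
\]
For arbitrary $z\in\bbC$, put $z'=\re z+i(1+|z|)$. Then $|z'|^2\le(1+|z|)(1+2|z|)$. By (i), $\log\Lambda(z)\le\log\Lambda(z')\le\psi(z')\le4(1+|z|)\psi(i)$.
\end{proof}

For a nonzero complex polynomial $f$ and $R>0$, let $f^{[R]}$ be the polynomial obtained by replacing each factor $z-\zeta$ of $f$ with $|\zeta|<R$ by $R-\bar\zeta z/R$. Its degree is at most that of $f$, it has no zeros in $|z|<R$, and
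\begin{equation}\label{eq:reflect}
|f^{[R]}(z)|\ge|f(z)|\ \text{ for }|z|\le R,\qquad |f^{[R]}(z)|\le|f(z)|\ \text{ for }|z|\ge R.
\end{equation}
Zeros are always counted with multiplicity. The second auxiliary lemma is a form of Landau's estimate.

\begin{lemma}\label{lem:disc}
Let $f$ be a polynomial with zeros $\zeta$, such that $f(0)\ne0$ and $|f|\le B$ on the disc of radius $R$ about $0$. Let $|z|\le R/2$.

(i) $\displaystyle\log\frac{|f(z)|}B\le-\frac13\Big(\log\frac B{|f(0)|}-\sum_\zeta\log^+\frac R{|\zeta|}\Big)$.

(ii) If also $|z|\le|\zeta|/2$ for all $\zeta$, then $\displaystyle\Big|\frac{f'(z)}{f(z)}\Big|\le\frac8R\log\frac B{|f(0)|}+4\sum_{|\zeta|<R}\frac1{|\zeta|}$.
\end{lemma}

\begin{proof}
By \eqref{eq:reflect} and the maximum principle, $\psi=\log(B/|f^{[R]}|)$ is nonnegative and harmonic in the open disc. Its value at $0$ is the expression in parentheses in (i). Harnack's inequality gives $\psi(z)\ge\psi(0)/3$, which together with \eqref{eq:reflect} proves (i). The Herglotz representation gives
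\[
\Big|\frac{(f^{[R]})'(z)}{f^{[R]}(z)}\Big|=|\nabla\psi(z)|\le\frac{2R\,\psi(0)}{(R-|z|)^2}\le\frac8R\log\frac B{|f(0)|}.
\]
Each replaced factor changes the logarithmic derivative at $z$ by at most $2/|\zeta|+2/R\le4/|\zeta|$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Fix $z_0\in\bbC$ and put
\[
\tau:=\frac{20d}{m}\log(4\Lambda(z_0)).
\]
We show that $\re P(z_0)>0$ if $\tau\le c_1/\sqrt H$, where $c_1\le1/4$ is a small absolute constant. The lemma then holds with $c_0=c_1/20$. The constants $C$ below do not depend on $c_1$. Note that $\tau\le1/4$ implies $m\ge2d$. Define
\[
r:=PQ,\qquad\phi:=(r-1)/H,\qquad\text{so that}\qquad0\le\phi\le\max\{P,Q\}/A\le1\ \text{ on }X.
\]

\vspace{5pt}
\noindent{\it Step 1: Normalization.}
Suppose that $r(z)$ is real and at most $1/2$. Then $1-2\phi(z)\ge1+1/H\ge\cosh(H^{-1/2})$. Apply \eqref{eq:interp} to $\Ch_j(1-2\phi)$ with $j=\lfloor m/(2d)\rfloor\ge m/(4d)$. This polynomial is bounded by $1$ on $X$, so
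\begin{equation}\label{eq:cheb-test}
r(z)\in(-\infty,1/2]\quad\Longrightarrow\quad\log(2\Lambda(z))\ge\frac m{4d\sqrt H}.
\end{equation}
Let $x=\re z_0$. By Lemma \ref{lem:lebesgue}(i) and (ii), $x$ is joined to a node by an interval on which $\log(2\Lambda)\le m\tau/(20d)<m/(4d\sqrt H)$. On this interval $r>1/2$, so $P$ and $Q$ do not change sign. Hence
\[
P(x)>0,\qquad Q(x)>0,\qquad r(x)>1/2.
\]
If $z_0$ is real, we are done. Otherwise, a real affine change of variable lets us assume that $x=0$ and $z_0=i\tau$. Lemma \ref{lem:lebesgue}(iii) then gives
\begin{equation}\label{eq:Lambda-growth}
\log(2\Lambda(z))\le5\Big(1+\frac{|z|}\tau\Big)\log(4\Lambda(z_0))=\frac m{4d}(\tau+|z|),\qquad z\in\bbC.
\end{equation}
Let $f$ be a complex polynomial of degree at most $2dj$, where $j\ge1$ and $2dj\le m$. Applying \eqref{eq:interp} to $f^k$ with $k=\lfloor m/(2dj)\rfloor\ge m/(4dj)$ yields
\begin{equation}\label{eq:growth}
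|f(z)|\le\|f\|_X\,e^{j(\tau+|z|)},\qquad z\in\bbC.
\end{equation}
From now on, $\zeta$ runs over the zeros of $r$, which include those of $P$ and of $Q$. By \eqref{eq:cheb-test} and \eqref{eq:Lambda-growth},
\begin{equation}\label{eq:zero-free}
|\zeta|\ge\frac1{\sqrt H}-\tau\ge\frac1{2\sqrt H}\ge2\tau.
\end{equation}
It suffices to prove that
\begin{equation}\label{eq:goal}
|P'(z)/P(z)|\le C\sqrt H\qquad\text{for }|z|\le\tau.
\end{equation}
Indeed, since $P(0)>0$, this gives $|\arg P(i\tau)|\le Cc_1$, which is less than $\pi/2$ when $c_1$ is small.

\vspace{5pt}
\noindent{\it Step 2: Counting zeros.}
Let
\[
M(\rho):=\log\max_{|z|\le\rho}|\phi(z)|,\qquad M^+:=\max\{M,0\},\qquad Z(\rho):=\sum_\zeta\log^+\frac\rho{|\zeta|}.
\]
On $|z|\le\rho$ we have $|r|\le2He^{M^+(\rho)}$, and $r(0)>1/2$. Jensen's formula and \eqref{eq:growth} give
\begin{equation}\label{eq:jensen}
Z(\rho)\le\log(4H)+M^+(\rho),\qquad M^+(\rho)\le\tau+\rho.
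\end{equation}
The number of zeros with $|\zeta|<1$ is at most $Z(e)\le\log(4H)+3$. If $\zeta_j$ is the $j$-th of them in order of increasing modulus, then $|\zeta_j|^{-j}\le e^{Z(1)}\le16H$. We use this for $j\ge3$, and \eqref{eq:zero-free} for $j=1,2$, to get
\[
\sum_{|\zeta|<1}\frac1{|\zeta|}\le4\sqrt H+(16H)^{1/3}(\log(4H)+3)\le C\sqrt H.
\]
A zero with $1\le|\zeta|<R$ contributes at least $|\zeta|^{-1}\int_1^2y^{-2}\log y\,dy\ge1/(7|\zeta|)$ to $\int_1^{2R}Z(\rho)\rho^{-2}d\rho$. Therefore
\begin{equation}\label{eq:zero-sum}
\sum_{|\zeta|<R}\frac1{|\zeta|}\le C\sqrt H+7\int_1^{2R}\frac{M^+(\rho)}{\rho^2}\,d\rho,\qquad R\ge1.
\end{equation}

By \eqref{eq:zero-free}, Lemma \ref{lem:disc}(ii) applies to $r$, $P$ and $Q$ at all points $|z|\le\tau$, for any $R\ge1$. With $f=r$, $R=1$ and $B=8H$, it gives $|r'/r|\le C\sqrt H$ there. Since $r'/r=P'/P+Q'/Q$, the bound \eqref{eq:goal} for $P$ is equivalent to the same bound for $Q$, up to the value of $C$. By symmetry we may thus assume $P(0)\ge Q(0)$. Then $P(0)>1/2$, and
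\begin{equation}\label{eq:K}
K:=\log\frac A{P(0)}\le\log(2A)\le\frac md.
\end{equation}
If $K\le10^8\log H$, then Lemma \ref{lem:disc}(ii) with $f=P$, $R=1$ and $B=Ae^{\tau+1}$ proves \eqref{eq:goal}. For the rest of the proof we assume $K>10^8\log H$, and we put $R_0:=10^{-7}K\ge10$.

\vspace{5pt}
\noindent{\it Step 3: The polynomial $\phi$ is small at nearby nodes.}
Apply Lemma \ref{lem:disc}(i) to $f\in\{P,Q\}$ with $R=K/20$ and $B=Ae^{\tau+R}$, as allowed by \eqref{eq:growth}. By \eqref{eq:jensen}, the expression in parentheses is at least $K+\tau+R-Z(R)\ge K-\log(4H)$. Hence, for $|z|\le K/40$,
\[
\log\frac{|f(z)|}A\le\tau+\frac K{20}-\frac{K-\log(4H)}3\le-\frac K4.
\]
Since $\phi\le\max\{P,Q\}/A$ on $X$, we obtain
\begin{equation}\label{eq:small}
0\le\phi\le e^{-K/4}\qquad\text{on }X\cap[-K/40,K/40].
\end{equation}

\vspace{5pt}
\noindent{\it Step 4: Rapid growth of $M$.}
We claim that
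\begin{equation}\label{eq:doubling}
1\le\rho\le R_0\ \text{ and }\ M(\rho)\ge100\quad\Longrightarrow\quad M(4\rho)>16M(\rho).
\end{equation}
Suppose instead that $\mu:=M(\rho)\ge100$ and $M(4\rho)\le16\mu$ for some $\rho\in[1,R_0]$. By \eqref{eq:jensen}, $\mu\le2\rho$. So $\rho_0:=\mu/100$ lies in $[1,\rho/50]$. Fix a point $z_1$ with $|z_1|\le\rho_0$. We construct a polynomial that is large at $z_1$ and bounded by $1$ at distant nodes.

Let $\varpi_z$ be the harmonic measure of the circle of radius $2\rho$ about $0$, seen from $z$. For $|z|\le\rho$, its density with respect to the uniform probability measure lies in $[1/3,3]$. Choose $|z_2|\le\rho$ with $\log|\phi(z_2)|=\mu$. As $\log^+|\phi|$ is subharmonic,
\[
\mu\le\int\log^+|\phi|\,d\varpi_{z_2}\le9\int\log^+|\phi|\,d\varpi_{z_1}.
\]
For $y\in\bbC$, $\log^+|y|$ is the average of $\log|y-\alpha|$ over $|\alpha|=1$. Hence there is $\alpha$ with $|\alpha|=1$ and $\int\log|\phi-\alpha|\,d\varpi_{z_1}\ge\mu/9$. Define
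\[
\Psi:=\tfrac12(\phi-\alpha)^{[2\rho]},\qquad\deg\Psi\le2d.
\]
This polynomial has three properties.
\begin{itemize}
\item At nodes outside $[-2\rho,2\rho]$, we have $|\Psi|\le|\phi-\alpha|/2\le1$, by \eqref{eq:reflect}.
\item On $|z|\le2\rho$, we have $|\Psi|\le(e^{M(2\rho)}+1)/2\le e^{16\mu}$, by the maximum principle.
\item We have $\log|\Psi(z_1)|=\int\log|\Psi|\,d\varpi_{z_1}\ge\mu/9-\log2\ge\mu/10$, since $\Psi$ has no zeros in $|z|<2\rho$.
\end{itemize}
Let $J:=\lfloor K/(64\mu)\rfloor$. As $\mu\le2R_0$, we have $J\ge K/(128\mu)\ge1$. Since $2\rho\le K/40$, the first two properties and \eqref{eq:small} show that $\|\phi\Psi^J\|_X\le1$. The degree of $\phi\Psi^J$ is at most $4dJ\le dK\le m$, by \eqref{eq:K}. So \eqref{eq:growth} applies with $j=2J$, and with the third property it gives
\[
\log|\phi(z_1)|\le2J(\tau+\rho_0)-\frac{J\mu}{10}\le\frac{J\mu}{25}-\frac{J\mu}{10}\le-\frac{J\mu}{20}\le-\frac K{2560}.
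\]
The point $z_1$ was arbitrary, so $M(\rho_0)\le-K/2560$. By Hadamard's three-circle theorem, $M$ is a convex function of $\log\rho$. Therefore
\[
\frac K{2560}\le M(\rho)-M(\rho_0)\le\frac{M(4\rho)-M(\rho)}{\log4}\,\log\frac\rho{\rho_0}
\le11\mu\cdot\frac{\rho}{\rho_0}=1100\rho\le\frac K{9000}.
\]
This contradiction proves \eqref{eq:doubling}.

\vspace{5pt}
\noindent{\it Step 5: Conclusion.}
Let $1\le\rho\le R_0$ with $M(\rho)\ge100$, and choose $k\ge1$ with $4^k\rho\in(R_0,4R_0]$. Applying \eqref{eq:doubling} $k$ times, and then \eqref{eq:jensen}, gives $16^kM(\rho)\le M(4^k\rho)\le5R_0$. Thus
\[
M^+(\rho)\le\max\{100,\ 5\rho^2/R_0\}\qquad\text{for all }1\le\rho\le R_0,
\]
and so $\int_1^{R_0}M^+(\rho)\rho^{-2}d\rho\le105$. Now apply Lemma \ref{lem:disc}(ii) to $P$ with $R=R_0/2$ and $B=Ae^{\tau+R}$. By \eqref{eq:zero-sum}, for $|z|\le\tau$,
\[
\Big|\frac{P'(z)}{P(z)}\Big|\le\frac{16}{R_0}\Big(K+\tau+\frac{R_0}2\Big)+C\sqrt H\le C\sqrt H,
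\]
because $K/R_0$ is an absolute constant. This is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:resolvent}]
If $p$ is constant or $E$ has at most $m$ points, the error can be made zero. Otherwise, by (F2), the best error equals $|G(-w)|$, where
\[
G(\eta):=\sum_{j=0}^m\frac1{\omega'(x_j)\,(p(x_j)-\eta)}
\]
for some nodes $X=\{x_0,\dots,x_m\}\subset E$. The function $G$ is holomorphic in $\{\re\eta<0\}$.

Put $P=p+\beta$, $Q=q+\beta$, $A=2a$ and $H=3+8\beta a$. On $X$, \eqref{eq:pq} gives $0<P,Q\le A$ and
\[
0\le PQ-1\le2\beta(p+q)+2\beta^2\le4\beta\max\{P,Q\}\le\frac HA\max\{P,Q\}.
\]
So Lemma \ref{lem:key} applies. Since $\beta\le1/2$, it shows that
\begin{equation}\label{eq:far}
\re p(z)\le-\tfrac12\quad\Longrightarrow\quad\frac1{\Lambda(z)}\le4\exp\Big\{-\frac{c_0m}{d\sqrt H}\Big\}.
\end{equation}

The polynomial $p$ has at most $d-1$ critical values. Hence there is a circle with center $-w$ and radius in $[w/4,w/2]$ whose distance from every critical value is at least $w/(8d)$: each critical value excludes an interval of radii of length at most $w/(4d)$. Let $\eta$ lie on this circle. The roots $z_k$ of $p-\eta$ are simple, and there are at most $d$ of them. The partial fraction expansions of $1/(p-\eta)$ and $1/\omega$ give
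\[
G(\eta)=\sum_j\sum_k\frac1{\omega'(x_j)\,p'(z_k)\,(x_j-z_k)}=-\sum_k\frac1{p'(z_k)\,\omega(z_k)}.
\]
The open disc of radius $w/(8d)$ about $\eta$ contains no critical value. On this disc, $p$ therefore has a univalent inverse branch that takes $\eta$ to $z_k$. The disc lies in the left half-plane and $p>0$ on $X$, so the image of the branch avoids $X$. Koebe's one-quarter theorem yields
\[
\dist(z_k,X)\ge\frac{w}{32d\,|p'(z_k)|}.
\]
With \eqref{eq:Lambda-omega}, this gives $|p'(z_k)\omega(z_k)|\ge w\Lambda(z_k)/(32d)$. As $\re p(z_k)=\re\eta\le-1/2$, we conclude from \eqref{eq:far} that
\[
|G(\eta)|\le\frac{128d^2}w\exp\Big\{-\frac{c_0m}{d\sqrt H}\Big\}
\]
on the circle. By the maximum principle, the same bound holds at its center $-w$.
\end{proof}

\subsection{Proofs in Section \ref{sec:graph}}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
Let $\calV=\{h(\tL):h\in\calP_{nn_0}\}$. This space contains every polynomial of degree at most $n$ in $\tSig$ or in $\tS$. So the two parts of Lemma \ref{lem:reduce} give the bound $2\beta+2(a-1)\gamma^n$.

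It remains to prove the first bound in the minimum. We take $c=c_0/3$. If $\beta>1/2$, then $\kappa^{1/4}\le\sqrt{2\delta\kappa}$, so $\gamma^n\le\exp\{-n/\sqrt{\delta\kappa}\}$ and the first bound follows from the second. If $n-1<\log(4a)$, then $\kappa e^{-n}\ge a/(4e)$, and $h=0$ suffices because $\|F(\Sigma)\|\le a$ by \eqref{eq:us-bound}. We may therefore assume that $\beta\le1/2$ and $n-1\ge\log(4a)$.

Let $E=\spec(\tL)$, and let $y$ be a unit eigenvector of $\tL$ with eigenvalue $\lambda$. By (C2), $\Sigma y=p(\lambda)y+e_1$ and $Sy=q(\lambda)y+e_2$, where $\|e_1\|_2,\|e_2\|_2\le\beta$. Since $\langle\Sigma y,Sy\rangle=1$,
\[
|p(\lambda)q(\lambda)-1|\le\beta(p(\lambda)+q(\lambda))+\beta^2.
\]
Together with (C1), this is \eqref{eq:pq}.

For $s\in[1/2,1)$ put $w=s/(1-s)\ge1$, so that $u_s(p)=(1+w)(1-p)/(p+w)$. Let $g$ be the approximation of $1/(p+w)$ given by Proposition \ref{prop:resolvent} with $d=n_0$ and $m=(n-1)n_0$. The polynomial $(1+w)(1-p)g$ has degree at most $nn_0$. Using $|1-p|\le a$ on $E$, $(1+w)/w\le2$ and $\sqrt{3+8\beta a}\le3(1+\sqrt{\delta\kappa})$, we find
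\[
\dist(u_s(\tSig),\calV)\le\|u_s(p)-(1+w)(1-p)g\|_E\le256\,a\,n_0^2\exp\Big\{-\frac{c(n-1)}{1+\sqrt{\delta\kappa}}\Big\}.
\]
For $s=1$, the matrix $u_1(\tSig)=I-\tSig$ belongs to $\calV$. Condition \eqref{eq:pq} is symmetric in $p$ and $q$, so the same bound holds for $u_s(\tS)$. Lemma \ref{lem:reduce}(i) now gives \eqref{eq:main}, and Lemma \ref{lem:admissible} gives the statement about the two flows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spectral-lower}]
Decreasing $\delta$ only strengthens Assumption \ref{as:spectral}. We may thus suppose that $\beta\le1$ and $\Gamma=\delta\kappa=\beta a$. Put $w=2/\beta\in[2,a/2]$, and choose $t$ so that $s=w/(1+w)$ in \eqref{eq:FK}. Then $T_t^{\rm FK}+I=f(\Sigma)$, where $f(x)=(1+w)/(x+w)$ is $1$-Lipschitz on $[0,\infty)$. For $y\in[-1,1]$, define
\[
p_0(y):=w+\frac{a-w}2\big(1+\Ch_{n_0-1}(y)\big)\in[w,a].
\]
Then
\[
f(p_0(y))=\frac{2(1+w)}{a-w}\cdot\frac1{\chi+\Ch_{n_0-1}(y)},\qquad
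\chi:=1+\frac{4w}{a-w}=1+\frac8{\Gamma-2}\le5.
\]
Write $y=\cos\varphi$ and average over the shifts of $\varphi$ by multiples of $2\pi/(n_0-1)$. This leaves $f\circ p_0$ unchanged, and it turns any element of $\calP_{nn_0}$ into a polynomial in $\Ch_{n_0-1}(y)$ of degree at most $2n$. Let $\cosh\theta=\chi$, so that $\theta\le\sqrt{2(\chi-1)}\le6/\sqrt\Gamma$. By (F3), the distance on $[-1,1]$ from $f\circ p_0$ to $\calP_{nn_0}$ is at least
\[
\frac{\chi-1}2\cdot\frac{e^{-2n\theta}}{\chi^2-1}\ge\frac1{12}e^{-12n/\sqrt\Gamma}.
\]
By (F2), the same lower bound holds on a finite set $Y\subset[-1,1]$, which we enlarge to contain $1$.

For $0<\varepsilon\le\delta/2$, which is less than $1/2$, define
\[
E:=\{\varepsilon(1-y)/2:y\in Y\}\cup\{1\},\qquad
p(\lambda):=\frac\lambda a+(1-\lambda)\,p_0\Big(1-\frac{2\lambda}\varepsilon\Big),\qquad
q(\lambda):=\frac{1-\lambda}a+a\lambda.
\]
The set $E$ contains $0$ and is the spectrum of the Laplacian of a connected weighted graph. To see this, list its nonzero elements as $\lambda_2>\dots>\lambda_N$ and put $\lambda_{N+1}=0$. Let $k\Pi_k$ be the Laplacian of the complete graph on the first $k$ of $N$ nodes. The $\Pi_k$ are nested orthogonal projections of rank $k-1$, so $\tL:=\sum_{k=2}^N(\lambda_k-\lambda_{k+1})\Pi_k$ has spectrum $E$.

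Let $\Sigma:=p(\tL)$. On $[0,\varepsilon]$ we have $1/\beta\le p\le a$, and both $q$ and $1/p$ lie in $[1/a,\beta]$. Also $p(0)=a$ and $1/p(1)=q(1)=a$. Hence $\Sigma$ has condition number $\kappa$, and Assumption \ref{as:spectral} holds. Finally, $|p(\lambda)-p_0(1-2\lambda/\varepsilon)|\le\varepsilon a$ on $[0,\varepsilon]$. So every $h\in\calP_{nn_0}$ satisfies
\[
\|T_t^{\rm FK}-h(\tL)\|=\|f\circ p-1-h\|_E\ge\frac1{12}e^{-12n/\sqrt\Gamma}-\varepsilon a.
\]
Taking $\varepsilon$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spatial}]
We give one set of basis filters for each of the two bounds, and use the set whose bound is smaller. The first bound follows from Lemma \ref{lem:reduce}, with the $2n+1$ matrices $I$, $\tSig^k$, $\tS^k$, $1\le k\le n$.

For the second bound, let $b=a+1/a-2$ and $W=\Sigma+S-2I$, so that $\spec(W)\subset[0,b]$. Fix $s\in[0,1]$ and put $\eta=s(1-s)$. Since $(sI+(1-s)\Sigma)(sI+(1-s)S)=I+\eta W$, we have
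\begin{equation}\label{eq:two-sided}
u_s(\Sigma)(I+\eta W)=V,\qquad V:=s(I-\Sigma)+(1-s)(S-I).
\end{equation}
Define $\tilde V$ and $\tilde W$ by the same formulas, with $\tSig$ and $\tS$ in place of $\Sigma$ and $S$. Then $\|\tilde V-V\|\le\beta$, $\|\tilde V\|\le a-1$ and $\|\tilde W-W\|\le2\beta$. The increasing affine map from $[-2\beta,b+2\beta]$ onto $[0,b]$ moves each point by at most $2\beta$. Applying it to $\tilde W$ gives a $v$-local symmetric matrix $\hat W$ with $\spec(\hat W)\subset[0,b]$ and $\|\hat W-W\|\le4\beta$. By \eqref{eq:two-sided},
\[
\tilde V(I+\eta\hat W)^{-1}-u_s(\Sigma)=\big[\tilde V-V-\eta\,u_s(\Sigma)(\hat W-W)\big](I+\eta\hat W)^{-1}.
\]
As $|\eta u_s|\le1$ on $(0,\infty)$, the right side has norm at most $5\beta$.

The spectrum of $I+\eta\hat W$ lies in $[1,k]$, where $k=1+b/4=(\kappa^{1/4}+\kappa^{-1/4})^2/4$. For this $k$ we have $(\sqrt k-1)/(\sqrt k+1)=\gamma^2$. By (F1), there is $g\in\calP_{n-1}$ with
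\[
\|u_s(\Sigma)-\tilde Vg(I+\eta\hat W)\|\le5\beta+2(a-1)\gamma^{2n}.
\]
The approximant lies in the span of the $3n$ matrices $\hat W^j$, $\tSig\hat W^j$, $\tS\hat W^j$, $0\le j<n$. These are $(nv)$-local and do not depend on $s$. Integrating against $\nu$ proves the second bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spatial-lower}]
At $t=\log\sqrt2$ we have $s=1/2$, so $T_t^{\rm FK}+I=\frac12(I+S)(I+W/4)^{-1}$, where $W=\Sigma+S-2I$. On the original nodes, $W$ is block diagonal, and both of its blocks equal $\frac b4(2I-U-U^T)$. The lower right block of $S$ is $I$. Hence the restriction of $T_t^{\rm FK}+I$ to the nodes $(i,2)$ is
\[
\Big(I+\frac b{16}(2I-U-U^T)\Big)^{-1}
=(1-\vartheta)^2(I-\vartheta U)^{-1}(I-\vartheta U^T)^{-1}
=\frac{1-\vartheta}{1+\vartheta}\sum_{j\in\mathbb Z}\vartheta^{|j|}U^j,
\]
where $\vartheta:=\gamma^2$ satisfies $\vartheta/(1-\vartheta)^2=b/16$.

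Let $k\ge1$ and $M\ge2(n+2k)$. The sets
\[
\mathcal I=\{(-i,2):0\le i<k\},\qquad\mathcal J=\{(n+1+j,2):0\le j<k\}
\]
are at graph distance $(n+1)v$. The $\mathcal I\times\mathcal J$ submatrix of $T_t^{\rm FK}$ dominates, entry by entry, the positive rank-one matrix with entries $\frac{1-\vartheta}{1+\vartheta}\vartheta^{n+1+i+j}$. Its norm is therefore at least
\[
\frac{1-\vartheta}{1+\vartheta}\,\vartheta^{n+1}\sum_{i=0}^{k-1}\vartheta^{2i}
=\frac{1-\vartheta^{2k}}{(1+\vartheta)^2}\,\vartheta^{n+1}\ge\frac14\vartheta^{n+1}
\]
when $k$ is large. Let $x$ be a unit vector supported on $\mathcal J$ at which this norm is attained. By locality, $\Phi(x)$ and $\Phi(-x)$ agree on $\mathcal I$. The restrictions of $T_t^{\rm FK}x$ and $-T_t^{\rm FK}x$ to $\mathcal I$ are at distance at least $\vartheta^{n+1}/2$. So the error is at least $\vartheta^{n+1}/4=\gamma^{2n+2}/4$ at one of the inputs $x$ and $-x$.
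\end{proof}

\end{document}
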